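# The panel width needed for communication-avoiding online QR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CA-CQR2 algorithm of Hutter and Solomonik factors an $m\times n$ matrix on $P$ processors with bandwidth cost $O(n^2/c^2)$, where $c=(Pn/m)^{1/3}$. This is a factor $\sqrt c$ below the cost of 2D algorithms. We determine how much of this saving survives *online*, when each panel of $b$ columns must be orthogonalized before the next is seen. We work in exact arithmetic, with $800\,m/n\le P\le m$ and $n\ge\log_2^2P$.

Our lower bound allows unlimited local computation and memory, and free access to all earlier panels. It assumes that the words sent are locally differentiable functions of the sender's data. On almost every input, the bandwidth cost is $\Omega(n^2/(bc^{3/2}))$. For columnwise algorithms, such as Gram–Schmidt, Householder QR and CholeskyQR, it is $\Omega(n^2/\sqrt{bc^3})$. Both bounds extend, on most inputs and with a loss of $O(\sqrt{\log m})$, to approximate algorithms whose derivatives have small constant relative error, provided $c^3$ exceeds a constant multiple of $\log m$.

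A panel version of CholeskyQR2 matches the columnwise bound for $b\le c$. For any $\delta>0$, it matches the general bound within $O(b^\delta)$ for $b\le c^{3/4}$. The narrowest panel that retains the bandwidth cost of CA-CQR2 therefore has width $\Theta(c)$ for columnwise algorithms and $c^{1/2+o(1)}$ in general.

## I. Introduction

A reduced QR factorization $A=QR$ of a matrix $A\in\mathbb R^{m\times n}$, $m\ge n$, supplies orthonormal bases for the spans of the leading columns of $A$. In block Arnoldi, block Davidson and related methods, these columns are not all available at once. Each new panel is generated from the basis computed so far, so the factorization must proceed online.

Hutter and Solomonik [1] parallelize CholeskyQR2 [2] on a $c\times d\times c$ processor grid that stores $c$ copies of the matrix. With the best choice,
$$c=(Pn/m)^{1/3},$$
their algorithm CA-CQR2 has bandwidth cost $O(n^2/c^2)$, against $n^2/c^{3/2}$ for 2D algorithms. They propose a version that works on subpanels as a next step. We ask how narrow the panels can be when they must be finished in order.

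Two widths govern the answer. The first is the *panel width* $b$. The second is the *mixing width* $g\le b$, the size of the groups within which a later column may take part in computing an earlier one. The usual algorithms are *columnwise*, meaning $g=1$. Setting $g=b$ imposes no restriction, and admits fast matrix multiplication and coded messages. Table I summarizes the costs.

| | latency ($\alpha$) | bandwidth ($\beta$) | flops ($\gamma$) |
|---|---|---|---|
| CA-CQR2 [1], all of $A$ available | $c^2\log P$ | $\dfrac{n^2}{c^2}$ | $\dfrac{mn^2}{P}$ |
| Online lower bound | $\dfrac nb\log P$ | $\dfrac{n^2}{c^2}\sqrt{\dfrac{c}{bg}}$ | $\dfrac{mn^2}{gP}$ |
| Panel-CQR2, for $b^3g\le c^3$ | $\dfrac nb\log P$ | $g^\delta\dfrac{n^2}{c^2}\sqrt{\dfrac{c}{bg}}$ | $g^\delta\dfrac{mn^2}{gP}$ |

*Table I. Asymptotic costs for $800m/n\le P\le m$, $n\ge\log_2^2P$ and fixed $\delta>0$. The lower bounds hold on almost every input, for exact algorithms that are smooth in the sense of Section III-A. The flop bound is for the arithmetic programs of Section III-D.*

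In this model, the bandwidth cost of CA-CQR2 requires $bg=\Omega(c)$. When columns arrive singly, no amount of replication or local work improves asymptotically on the 2D cost.

Our contributions are the lower bound (Theorem 1) and the algorithm that matches it (Theorem 2). The lower bound does not prescribe the arithmetic performed, and it tolerates approximation error. Its exceptional set of inputs is the same for all algorithms, so it applies even to an algorithm designed for the given matrix. It does not bound the cost of algorithms that see all of $A$ in advance, or that manipulate the digits of the current panel.

## II. Foundation and Previous Work

### A. Preliminaries

We use the $\alpha$-$\beta$-$\gamma$ model. A message of $w$ words takes time $\alpha+w\beta$, and an arithmetic operation takes time $\gamma$. A word is a real number. A processor sends at most one message and receives at most one message at a time. The bandwidth cost $W$ is the coefficient of $\beta$ along the critical path.

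Throughout, $m,n,P,b,g$ are powers of two with
$$g\le b\le n/4,\qquad n\le m,\qquad m/n\le P\le m .$$
Thus $1\le c^3\le n$ and $m/P=n/c^3$. The matrix $A$ has full column rank and columns $a_1,\dots,a_n$. We write $\mathcal S_k=\operatorname{span}(a_1,\dots,a_k)$, and $\pi(\mathcal S)$ for the orthogonal projector onto a subspace $\mathcal S$. All norms are 2-norms.

### B. Collective Communication and 1D-CQR2

With butterfly schedules, a Bcast, Reduce, Allreduce or Allgather whose result has $v$ words takes $O(\log P)$ messages and $O(v+\log P)$ words and flops [3].

In the *row layout*, each processor owns $m/P$ consecutive rows. Given an $m\times b$ matrix $V$ in this layout, a CholeskyQR pass forms $V^TV$ by an Allreduce, factors it as $T^TT$ on every processor, and returns $VT^{-1}$. The routine 1D-CQR2 makes two passes [1], [2]. It takes $O(\log P)$ messages, $O(b^2+\log P)$ words and $O(mb^2/P+b^3+\log P)$ flops.

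### C. Matrix Multiplication

Recent preprints of Uznański [4] and of Amanov, van den Berg and Zuiddam [5], following work of OpenAI [6], show that the dual exponent of matrix multiplication is at least $1/2$. We use the case $\omega(2,2,1)=4$ of [5, Theorem 1.2].

**Fact 1.** *For every $\epsilon>0$, the product of a $q^2\times q^2$ and a $q^2\times q$ real matrix has a bilinear algorithm with $O(q^{4+\epsilon})$ multiplications.*

Only our upper bound for $g>1$ depends on this fact.

### D. QR Factorization

Three-dimensional QR algorithms such as [1], [7] assume that the whole matrix is available. Mijić, Kaushik and Davidović [8] combine CholeskyQR with block Gram–Schmidt for tall-and-skinny matrices.

Our algorithm draws on two earlier ideas. Streaming thin matrices against a replicated one appears in the eigensolver of Solomonik, Ballard, Demmel and Hoefler [9]. Assigning the products of a fast bilinear algorithm to different processors appears in [10], [11].

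### E. Lower Bounds

The standard communication bounds for QR and related problems apply to prescribed sets of arithmetic operations [12]–[15]. The term *columnwise* comes from Demmel, Grigori, Hoemmen and Langou [15], who bound the number of multiplications in such algorithms.

Gupta, Suomela and Vahidi [16] allow unrestricted local computation, for a single rectangular product. Clifford, Grønlund and Larsen [17] treat online matrix-vector multiplication in the cell-probe model. We know of no earlier bound for online QR in terms of the panel width that allows unrestricted local computation.

The model of differentiable messages is due to Abelson [18]. Parameter counting for linear circuits is classical (see [19]), and Warren [20] used sign patterns to prove lower bounds for approximation. We combine these ideas with two known facts.

**Fact 2** ([20], in the form given in [21]). *Any $s\ge N$ real polynomials of degree at most $\Delta\ge1$ in $N$ variables realize at most $(8e\Delta s/N)^N$ sign vectors in $\{-,0,+\}^s$.*

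**Fact 3** ([22]; see also [23]). *Let $k\le m/2$. The sines of the principal angles between a fixed and a uniformly random $k$-dimensional subspace of $\mathbb R^m$ have joint density on $[0,1]^k$ proportional to*
$$\prod_i s_i^{\,m-2k}(1-s_i^2)^{-1/2}\prod_{i<j}|s_i^2-s_j^2| .$$

## III. A Lower Bound for Online QR

The derivative of an output column with respect to the corresponding input column identifies the subspace $\mathcal S_k$, which has $k(m-k)$ degrees of freedom. A processor that exchanges $w$ words contributes only about $w^2$ coefficients to this derivative, however much it stores. We turn this comparison into a bound that survives approximation.

### A. Online Algorithms

An online algorithm runs in $n/b$ steps that do not overlap in time. In each step, the processors receive the next $b$ columns $a_k$ and output the corresponding columns $\hat q_k$, both in the row layout. The lower bound does not require $R$ to be output.

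The *load* of a step is the least $w$ such that every processor sends at most $w$ words and receives at most $w$ words in that step. The bandwidth cost is at least the sum of the loads.

**Smoothness.** An algorithm is *smooth at $A$* if the following holds for each step, with the earlier panels and any random choices fixed. For all values of the current panel in some neighborhood of its actual value:

1. the step uses the same sequence of words, with the same senders and receivers;
2. each word and each output entry is a differentiable function of its processor's entries of the panel and of the words that processor received earlier in the step.

The communication pattern and the functions may depend on the earlier panels in any way. A terminating program built from arithmetic, square roots and comparisons is smooth at every input where no comparison is tied and no divisor or radicand is zero. Some such condition is needed, since otherwise one real word could carry a whole matrix.

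**Mixing width.** Divide the panel into $b/g$ groups of $g$ consecutive columns. The algorithm has *mixing width* $g$ if the words of each step can be labeled $1,\dots,b/g$ as follows. The function that gives a word labeled $h$, or an output entry in group $h$, uses only panel entries in groups at most $h$ and words with labels at most $h$.

Every algorithm has mixing width $b$. Gram–Schmidt, Householder QR and CholeskyQR with classical products have mixing width 1: label each word by the last column on which it depends.

**Accuracy.** A matrix $J$ *$\eta$-deflates* a subspace $\mathcal S$ if, for some $\sigma>0$,
$$\|Jx\|\le\eta\sigma\|x\|\quad(x\in\mathcal S),\qquad \|Jx\|\ge\sigma\|x\|\quad(x\perp\mathcal S).$$
An algorithm is *$\eta$-accurate at $A$* if, for every $k$, the $m\times m$ Jacobian $J_k=\partial\hat q_k/\partial a_k$ at $A$ $\eta$-deflates $\mathcal S_k$. The next lemma gives two sufficient conditions. In it, $q_k$ and $r_{kk}>0$ belong to the exact factorization, and only $a_k$ varies.

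**Lemma 1.**

*(a) Suppose that locally $\hat q_k=Ta_k/\nu(Ta_k)$, where $T$ is a fixed, possibly oblique, projector with kernel $\mathcal S_{k-1}$, and $\nu$ is differentiable, nonzero and positively homogeneous of degree one. Then $J_k$ $0$-deflates $\mathcal S_k$.*

*(b) Let $f(x)$ be the error $\hat q_k-q_k$ when $a_k$ is replaced by $a_k+r_{kk}x$. Let $\epsilon,K>0$. Suppose that $\|f\|\le\epsilon$ and $Df$ is $K$-Lipschitz on the ball $\|x\|\le\sqrt{2\epsilon/K}$. If $\xi=\sqrt{2K\epsilon}<1$, then $J_k$ $\eta$-deflates $\mathcal S_k$ with $\eta=\xi/(1-\xi)$.*

*Proof.* (a) Moving $a_k$ slightly within $\mathcal S_k$ multiplies $Ta_k$ by a positive scalar, so $J_k$ vanishes on $\mathcal S_k$. Both $Tx-x$ and $Ta_k$ lie in $\mathcal S_k$, so $J_kx\in x/\nu(Ta_k)+\mathcal S_k$. Take $\sigma=1/|\nu(Ta_k)|$.

(b) Let $t=\sqrt{2\epsilon/K}$ and $\|x\|=1$. Taylor's formula gives
$$\|f(tx)-f(-tx)-2t\,Df(0)x\|\le Kt^2 .$$
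Hence $\|Df(0)\|\le\epsilon/t+Kt/2=\xi$. Differentiating the normalization of $(I-\pi(\mathcal S_{k-1}))a_k$ gives
$$\partial q_k/\partial a_k=(I-\pi(\mathcal S_k))/r_{kk}. \tag{1}$$
So $r_{kk}J_k=I-\pi(\mathcal S_k)+Df(0)$. Take $\sigma=(1-\xi)/r_{kk}$. ∎

Part (a) covers every exact QR algorithm. It also covers Gram–Schmidt in other inner products and randomized Gram–Schmidt [24], whose output is not orthonormal. Part (b) gives $\eta\le1/10$ as soon as $K\epsilon\le1/242$.

### B. Most Subspaces Are Hard to Deflate

A *linear circuit* for $J\in\mathbb R^{m\times m}$ is a system
$$y=E_{11}y+E_{12}x,\qquad Jx=E_{21}y+E_{22}x,$$
with $E_{11}$ strictly lower triangular. Its *size* is the total number of nonzero entries of the four matrices. For $0<\eta\le1/10$, put
$$\Lambda=\frac{\log(m/\eta)}{\log(1/(5\eta))}.$$
Then $\Lambda\ge1$ always, $\Lambda=\log_2(10m)$ at $\eta=1/10$, and $\Lambda\le2$ for $\eta\le1/(25m)$.

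**Lemma 2.** *If $J$ $\eta$-deflates $\mathcal S$ and $0<\eta<1$, then some scalar multiple $J'$ of $J$ satisfies*
$$\|(I+J'^TJ')^{-1}-\pi(\mathcal S)\|\le2\eta .$$

*Proof.* Scale $J$ so that $\sigma=\eta^{-1/2}$, and let $k=\dim\mathcal S$. By the minimax principle, $J'$ has $k$ singular values at most $\eta^{1/2}$ and $m-k$ singular values at least $\eta^{-1/2}$. Let $\mathcal S'$ be spanned by the right singular vectors of the $k$ small ones. Then
$$\|(I+J'^TJ')^{-1}-\pi(\mathcal S')\|\le\eta .$$
For a unit vector $x\in\mathcal S$,
$$\sigma\|(I-\pi(\mathcal S'))x\|\le\|J'x\|\le\eta\sigma .$$
The two subspaces have equal dimension, so $\|\pi(\mathcal S')-\pi(\mathcal S)\|\le\eta$. ∎

**Lemma 3.** *Let $1\le k\le m/2$, $1\le N\le m^2$ and $0<\eta\le1/10$. Let $\mathcal S$ be a uniformly random $k$-dimensional subspace of $\mathbb R^m$. The probability that some matrix with a circuit of size at most $N$ $\eta$-deflates $\mathcal S$ is at most*
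$$(5\eta)^{\,k(m-k)-8\Lambda N}.$$

*Proof.* We cover the matrices with small circuits by cells, and show that each cell deflates only a small set of subspaces.

*Supports.* A coordinate of $y$ whose row in $[E_{11}\ E_{12}]$ is zero can be deleted. After deleting and padding, we may assume $y\in\mathbb R^N$. The four matrices then have at most $(N+m)^2\le4m^4$ admissible positions. The nonzero entries lie in one of at most $(4m^4)^N$ sets of $N$ positions.

Fix such a set and regard its entries as variables. The entries of
$$J=E_{22}+E_{21}(I+E_{11}+\dots+E_{11}^{N-1})E_{12}$$
are polynomials of degree at most $N+1\le2N$.

*Cells.* Let $G(J)=(I+J^TJ)^{-1}$, whose entries lie in $[-1,1]$. For all $i,j$ and each integer multiple $\tau$ of $\eta/m$ in $[-1,1]$, consider
$$\operatorname{adj}(I+J^TJ)_{ij}-\tau\det(I+J^TJ).$$
This polynomial has the sign of $G(J)_{ij}-\tau$ and degree at most $4mN$. The number of these polynomials is between $m^2$ and $3m^3/\eta$. By Fact 2, they realize at most $(96e\,m^4/\eta)^N$ sign vectors.

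A *cell* is the set of matrices $J$ obtained from one support and one sign vector. Since $\eta\le1/10$, the number of cells is at most
$$(384e\,m^8/\eta)^N\le(m/\eta)^{8N}=(5\eta)^{-8\Lambda N}. \tag{2}$$
Within a cell, each entry of $G(J)$ varies by at most $\eta/m$. Any two values of $G(J)$ on a cell therefore differ by at most $\eta$ in norm.

*Subspaces served by a cell.* Say that a cell *serves* $\mathcal S$ if it contains a $J$ with $\|G(J)-\pi(\mathcal S)\|\le2\eta$. Scaling a matrix does not increase its circuit size. So by Lemma 2, every subspace counted in the statement is served by some cell. If one cell serves both $\mathcal S_0$ and $\mathcal S$, then
$$\|\pi(\mathcal S)-\pi(\mathcal S_0)\|\le5\eta .$$

*Measure.* This inequality says that all principal sines between $\mathcal S$ and $\mathcal S_0$ are at most $\zeta=5\eta$. Integrate the density of Fact 3 over $[0,\zeta]^k$ and substitute $s_i=\zeta t_i$. The powers, the differences and the differentials together contribute $\zeta$ to the power
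$$k(m-2k)+k(k-1)+k=k(m-k).$$
Also $(1-\zeta^2t_i^2)^{-1/2}\le(1-t_i^2)^{-1/2}$, so the remaining normalized integral is at most 1. Each cell thus serves a set of probability at most $(5\eta)^{k(m-k)}$. Multiplying by (2) completes the proof. ∎

### C. Bandwidth Cost

**Theorem 1.** *Let $0<\eta\le1/10$ and $c^3\ge400\Lambda$. There is a set $\mathcal E_\eta$ of $m\times n$ matrices, depending only on $m,n,\eta$, with the following properties.*

1. *It has probability at most $n(5\eta)^{mn/10}$ under every distribution on full-rank matrices that is invariant under left multiplication by orthogonal matrices.*
2. *Let $A\notin\mathcal E_\eta$. Every online algorithm with panel width $b$ and mixing width $g$ that is smooth and $\eta$-accurate at $A$ has, on input $A$,*
$$W\ \ge\ \frac1{80}\sqrt{\frac{mn^3}{\Lambda Pbg}}\ =\ \frac{n^2}{80\,c^2}\sqrt{\frac{c}{\Lambda bg}} .$$

*If $c^3\ge800$, then for all $A$ outside one set of Lebesgue measure zero, every exact online algorithm that is smooth at $A$ satisfies this bound with $\Lambda=2$.*

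*Proof.* Put $N_0=mn/(100\Lambda)$. Since $m\ge n\ge c^3\ge400\Lambda$, we have $4m\le N_0\le m^2$.

Let $\mathcal E_\eta$ consist of those $A$ for which some $\mathcal S_k$, with $n/4<k\le n/2$, is $\eta$-deflated by a matrix that has a circuit of size at most $N_0$. For these $k$,
$$k(m-k)-8\Lambda N_0\ \ge\ \tfrac3{16}mn-\tfrac{8}{100}mn\ \ge\ \tfrac1{10}mn .$$
Under an invariant distribution, each $\mathcal S_k$ is uniform. Lemma 3 and a union bound over $k$ give property 1.

Now let $A\notin\mathcal E_\eta$. Consider one of the $n/(4b)$ steps whose columns lie in $(n/4,n/2]$, and let $w$ be its load. Write $\lambda=m/P$ and $H=b/g$. Let $\mathrm{in}_{ph}$ and $\mathrm{out}_{ph}$ be the numbers of words labeled $h$ that processor $p$ receives and sends.

Choose a column $k$ in group $h$ and vary only $a_k$. By induction on the order of sending, words with labels below $h$ stay constant. Words with labels above $h$ are not used for $\hat q_k$ or for words labeled $h$.

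Let $y$ list the differentials of the words labeled $h$, in the order sent. The chain rule gives a linear circuit for $J_k$ with these intermediate variables. Processor $p$ contributes $\mathrm{out}_{ph}+\lambda$ rows, each with at most $\mathrm{in}_{ph}+\lambda$ nonzero entries. Since $J_k$ $\eta$-deflates $\mathcal S_k$ and $A\notin\mathcal E_\eta$,
$$\sum_p(\mathrm{in}_{ph}+\lambda)(\mathrm{out}_{ph}+\lambda)>N_0 .$$

Sum over $h$, using $\sum_h\mathrm{in}_{ph}\le w$ and $\sum_h\mathrm{out}_{ph}\le w$. This gives
$$HN_0\le P(w^2+2\lambda w+H\lambda^2)\le P\big(w+\lambda\sqrt H\big)^2 .$$
The hypothesis $Pn/m\ge400\Lambda$ says exactly that $\lambda\le\frac12\sqrt{N_0/P}$. Therefore
$$w\ \ge\ \frac12\sqrt{\frac{HN_0}{P}}\ =\ \frac1{20}\sqrt{\frac{b\,mn}{\Lambda gP}} .$$
Summing over the $n/(4b)$ steps gives property 2.

An exact algorithm is $\eta$-accurate for every $\eta$, by (1). Take a sequence of values $\eta\le1/(25m)$ tending to zero. Each has $\Lambda\le2$, and the intersection of the sets $\mathcal E_\eta$ has Gaussian, hence Lebesgue, measure zero. This proves the last statement. ∎

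Ill-conditioning plays no part here. Property 1 applies to $A=UR$, where $U$ has uniformly random orthonormal columns and $R$ is any fixed nonsingular matrix.

The row layout is also inessential. Any layout with $O(mb/P)$ entries of each panel per processor can be converted to and from it with load $O(mb/P)$. The bound therefore holds for such layouts after subtracting $O(mn/P)=O(n^2/c^3)$.

### D. Latency and Computation Costs

For the flop bound, consider *arithmetic programs*. In these, each operation has at most two operands and is differentiable at the values that occur. The labeling rule applies to every computed value, and not only to the words sent.

**Proposition 1.** *Let $c^3\ge800$. For almost every $A$, an exact online algorithm that is smooth at $A$ has latency cost $\Omega((n/b)\log P)$. If it is an arithmetic program with mixing width $g$, some processor performs $\Omega(mn^2/(gP))$ operations.*

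*Proof.* For almost every $A$ and every $k\le n/2$, all entries of the matrix (1) are nonzero. Each entry of $q_k$ then depends on the panel data of all $P$ processors. The number of processors on which one processor's data can depend at most doubles in time $\alpha$. So each of the first $n/(2b)$ steps has latency cost at least $\log_2P$.

For the second claim, take $A\notin\mathcal E_\eta$ for some $\eta\le1/(25m)$. Consider a group $h$ of columns in $(n/4,n/2]$, and let $T_h$ be the number of operations labeled $h$ in its step. Differentiating as in Theorem 1 gives a circuit for $J_k$ of size at most $2T_h+m$. Hence $2T_h+m>N_0\ge4m$, so $T_h\ge3N_0/8=\Omega(mn)$. There are $n/(4g)$ such groups. ∎

## IV. Panel-CholeskyQR2

The algorithm is block Gram–Schmidt with 1D-CQR2 on each panel. It keeps a replicated, encoded copy of the computed part of $Q$. Only the panel and quantities derived from it are communicated, and the encoded copy is updated in place.

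**Theorem 2.** *Fix $0<\delta\le1$. Suppose $b^3g\le c^3$ and $n\ge\log_2^2P$. There is an exact online QR algorithm with panel width $b$ and mixing width $g$, smooth at every full-rank input, with cost*
$$O\left(\frac nb\log P\cdot\alpha+g^\delta\sqrt{\frac{mn^3}{Pbg}}\cdot\beta+g^\delta\frac{mn^2}{gP}\cdot\gamma\right).$$
*Apart from its output, it stores $O(g^\delta(b/g)\,mn/P)$ words per processor. The constants depend only on $\delta$. For $g=1$, it uses only classical matrix products.*

The rest of this section proves the theorem.

### A. Processor Grid

By Fact 1, there are powers of two $q\ge2$ and $\rho_0$, with $q^4\le\rho_0\le q^{4+\delta/2}$, such that a $q^2\times q^2$ by $q^2\times q$ product has a bilinear algorithm with $\rho_0$ multiplications.

Let $\bar g=q^L$ be the largest power of $q$ with $\bar g^{1+\delta/2}\le g$. Put $\rho=\rho_0^L$ and $\theta=\rho/\bar g^4$. Then $1\le\theta\le\bar g^{\delta/2}$ and $\bar g\ge g^{1-\delta/2}/q$, so
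$$\theta\le\bar g,\qquad\theta\bar g\le g,\qquad\theta/\bar g\le q\,g^{\delta-1}. \tag{3}$$
For $g=1$, we have $L=0$ and $\bar g=\rho=\theta=1$, and Fact 1 is not needed.

Choose the block size $v$ to be the power of two with
$$\frac{\theta b}{\bar g}\cdot\frac{n^2}{c^3}\ \le\ v^2\ \le\ 2\,\frac{\theta b}{\bar g}\cdot\frac{n^2}{c^3}. \tag{4}$$
It exists because the left side is a power of two. We will use
$$\bar g^2v\le n,\qquad bv\le n,\qquad b^2m/P\le v,\qquad\log_2P\le v. \tag{5}$$
These follow from (3), (4) and the hypotheses:

- We have $\theta\bar g^3b\le g^3b\le c^3$, so $(\bar g^2v)^2\le2n^2$. The ratio $\bar g^2v/n$ is a power of two, so it is at most 1.
- We have $(\theta/\bar g)b^3\le c^3$, so $(bv)^2\le2n^2$. The same reasoning gives $bv\le n$.
- We have $(b^2m/P)^2=b^4n^2/c^6\le bn^2/(gc^3)\le v^2$.
- We have $v^2\ge n^2/c^3\ge n\ge\log_2^2P$.

Form disjoint *teams* of $\rho$ processors, and arrange them in a grid $\Pi[x,y,z]$ of dimensions
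$$\frac{n}{\bar g^2v}\times\frac{m}{\bar g^2v}\times\frac b{\bar g}.$$
By (4), this takes $\theta(b/\bar g)\,mn/v^2\le P$ processors. When $g=1$ and $b=c$, it is the $c\times d\times c$ grid of [1].

### B. Data Distribution

Let $Q$ denote the columns computed so far, padded with zeros to size $m\times n$. Divide it into $v\times v$ blocks $Q_{ij}$, splitting the rows contiguously and the columns cyclically. Counting from zero, column $k$ goes to block column $k\bmod(n/v)$, at position $\lfloor kv/n\rfloor$. Since $b$ divides $n/v$, the columns of one panel occupy the same position in $b$ different block columns.

A *piece* is a vector of length $v$. A panel $B$ consists of pieces $B_{il}$, one for each block row $i$ and panel column $l$. The matrix $C=Q^TB$ consists of pieces $C_{jl}$.

Team $\Pi[x,y,z]$ is responsible for the $y$th set of $\bar g^2$ block rows, the $x$th set of $\bar g^2$ block columns, and the $z$th set of $\bar g$ panel columns. On these index sets, the $L$th tensor power of the bilinear algorithm gives the identity
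$$\sum_{i,j,l}B_{il}^TQ_{ij}C_{jl}=\sum_{s=1}^{\rho}(\Psi B)_s^T\,(\Phi Q)_s\,(\Gamma C)_s$$
for arbitrary blocks and pieces. Here $(\Phi Q)_s=\sum_{i,j}\Phi_{s,ij}Q_{ij}$, and $\Psi$ and $\Gamma$ act in the same way. Comparing the coefficients of $C$, and then of $B$, gives
$$\sum_iQ_{ij}^TB_{il}=\sum_s\Gamma_{s,jl}\,(\Phi Q)_s^T(\Psi B)_s, \tag{6}$$
$$\sum_jQ_{ij}C_{jl}=\sum_s\Psi_{s,il}\,(\Phi Q)_s(\Gamma C)_s. \tag{7}$$

The same encoding of $Q$ serves both products. The algorithm maintains the invariant that *member $s$ of each team stores the $v\times v$ matrix $\tilde Q=(\Phi Q)_s$*. Initially $\tilde Q=0$. We need two routines.

**Lemma 4 (encoding).** *A team can apply $\Phi$, $\Psi$, $\Gamma$ or their transposes to a family of pieces, stored at most one per member, with $O(L)$ messages and $O(Lv)$ words and flops.*

*Proof.* Each matrix is the $L$th Kronecker power of a matrix with $\rho_0$ rows and at most $q^4\le\rho_0$ columns. Pad that matrix with zeros to size $\rho_0\times\rho_0$. Index the members, and the pieces they hold, by $\{1,\dots,\rho_0\}^L$. Apply the Kronecker factors one at a time. Each factor is an exchange among sets of $\rho_0$ members that differ in one coordinate, and $\rho_0$ depends only on $\delta$. ∎

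**Lemma 5 (redistribution).** *The pieces of an $m\times b$ matrix in the row layout can be delivered to any distinct processors with $O(\log P)$ messages and $O(v)$ words. The reverse transfer has the same cost. Only entries of the matrix are sent.*

*Proof.* By (5), a block row is owned by $vP/m\ge b^2$ processors. Divide them into sets of $b$. An Allgather within each set assembles $b^2m/P\le v$ words, of which the $l$th processor keeps column $l$. An Allgather among the $l$th processors of these sets assembles piece $l$ of the block row. The $l$th processor of the first set forwards it. Distinct pieces have distinct senders and distinct receivers.

For the reverse transfer, return each piece to that processor and broadcast it among the $l$th processors. Each keeps the rows owned by its set. An Allgather within each set completes the transfer. ∎

### C. Panel-CQR2

In Algorithm 1, a collective along a grid dimension is performed simultaneously for all $s$, among the members numbered $s$.

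---

**Algorithm 1.** $[Q_{\rm new},C,R_{\rm new}]\gets$ **Panel-CQR2**$(B,\Pi)$

**Require:** $B$ is the current panel, in the row layout. The invariant holds.

1. Deliver the pieces of $B$ to the teams $\Pi[0,y,z]$.
2. In these teams, set $\tilde B\gets\Psi B$. **Bcast** $\tilde B$ along $\Pi[:,y,z]$.
3. Locally, set $U\gets\tilde Q^T\tilde B$.
4. **Allreduce** $U$ along $\Pi[x,:,z]$. In each team, set $C\gets\Gamma^TU$ and $\tilde C\gets\Gamma C$.
5. Locally, set $V\gets\tilde Q\tilde C$.
6. **Reduce** $V$ along $\Pi[:,y,z]$ onto $\Pi[0,y,z]$. There, set $D\gets\Psi^TV$.
7. Return $D$ to the row layout.
8. Set $Q_{\rm new},R_{\rm new}\gets$ **1D-CQR2**$(B-D)$.
9. Each piece of $Q_{\rm new}$ is a new column of some block $Q_{ij}$. Deliver it to the member indexed by $(i,j)$ in the responsible team $\Pi[x,y,0]$. The other members use zero.
10. Apply $\Phi$ in these teams and **Bcast** along $\Pi[x,y,:]$. Add the result to the column of $\tilde Q$ at the panel's position.

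**Ensure:** $B=QC+Q_{\rm new}R_{\rm new}$, where $Q_{\rm new}$ has orthonormal columns orthogonal to $Q$, and $R_{\rm new}$ is upper triangular. The invariant holds with $Q_{\rm new}$ appended.

---

*Correctness.* Summing (6) over $y$ shows that line 4 computes $C=Q^TB$. Summing (7) over $x$ shows that line 6 computes $D=QC$. Thus $B-D$ is the component of $B$ orthogonal to the earlier columns. It has full column rank because $A$ does, so line 8 gives the next $b$ columns of the QR factorization. Lines 9 and 10 restore the invariant because $\Phi$ is linear. The communication pattern is fixed and all Cholesky pivots are positive, so the algorithm is smooth.

*Mixing width.* Since $\bar g$ divides $g$, each word in lines 1–7 involves only one group of $g$ panel columns. Give it that group's label.

In each pass of line 8, label the partial sums of Gram entry $(l,l')$ by the group of column $\max(l,l')$. This is valid because column $l$ of a pass's output uses only the first $l$ input columns and the leading $l\times l$ block of the Gram matrix.

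Give the words of lines 9 and 10 the last label. They are not used for this step's output.

*Cost.* Table II follows from Lemmas 4 and 5, Section II-B and (5). For line 8, note that $b^2\le b^2m/P\le v$. Also $L=O(\log P)$ and $L\le v$.

| Lines | Messages | Words | Flops |
|---|---|---|---|
| 1, 7, 9 | $\log P$ | $v$ | $0$ |
| 2, 4, 6, 10 | $\log P$ | $(L+1)v$ | $(L+1)v$ |
| 3, 5 | $0$ | $0$ | $v^2$ |
| 8 | $\log P$ | $v$ | $v^{3/2}$ |

*Table II. Asymptotic upper bounds on the per-line costs of Algorithm 1.*

Over $n/b$ steps, the totals are $O((n/b)\log P)$ messages, $O((L+1)nv/b)$ words and $O(nv^2/b)$ flops. The working memory is $O(v^2)$. By (3) and (4),
$$v^2=O\big(g^{\delta-1}\,b\,mn/P\big).$$
Finally, $L+1=O(g^{\delta/2})$. Substituting these two bounds proves Theorem 2. ∎

## V. Evaluation

We compare the bounds with the bandwidth cost $O(n^2/c^2)$ of CA-CQR2.

**Corollary 1.** *Let $800m/n\le P\le m$ and $n\ge\log_2^2P$. The following hold for exact smooth online algorithms on almost every input.*

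1. *For $b=1$, the optimal bandwidth cost is the 2D cost $\Theta(n^2/c^{3/2})$.*
2. *For columnwise algorithms and $b\le c$, it is $\Theta(n^2/\sqrt{bc^3})$. Such algorithms can attain $O(n^2/c^2)$ if and only if $b=\Omega(c)$.*
3. *For unrestricted mixing and $b\le c^{3/4}$, it is $\Omega(n^2/(bc^{3/2}))$ and $O(b^\delta n^2/(bc^{3/2}))$, for every fixed $\delta>0$.*
4. *For unrestricted mixing, attaining $O(n^2/c^2)$ requires $b=\Omega(\sqrt c)$. For every fixed $0<\delta\le1/4$, some $b\le c^{1/2+\delta}$ suffices.*

*Proof.* Apply Theorems 1 and 2 with $g=1$ for statements 1 and 2, and with $g=b$ for statements 3 and 4.

In statement 2, a panel wider than $c$ is processed as a sequence of narrower panels, whose width is the largest power of two not exceeding $c$.

In statement 4, let $b$ be the largest power of two not exceeding $c^{1/2+\delta}$. Then $b\le c^{3/4}$, and $b^{1-\delta}=\Omega(\sqrt c)$ because $(1/2+\delta)(1-\delta)\ge1/2$. ∎

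For square matrices, the two thresholds are $\Theta(P^{1/3})$ and $P^{1/6+o(1)}$. At the columnwise threshold, each of the $c$ layers of the grid of [1] handles one column of the panel. The algorithm of statement 4 needs only $O(c^\delta mn/P)$ words of working memory per processor, compared with $\Theta(c\,mn/P)$ for CA-CQR2.

Crude accuracy changes little. Suppose $c^3\ge400\log_2(10m)$ and $A\notin\mathcal E_{1/10}$, a set of probability at most $n2^{-mn/10}$. A smooth $1/10$-accurate algorithm with bandwidth cost $O(n^2/c^2)$ on $A$ still needs $bg=\Omega(c/\log m)$.

The construction for $g>1$ inherits the large constants of fast matrix multiplication, and its purpose is to show that the exponent in the lower bound is correct. The construction for $g=1$ uses only standard collectives and dense kernels. We give no floating-point error analysis for either.

## VI. Conclusion

Within the smooth model, the bandwidth saving of CA-CQR2 extends to online factorization down to a sharp threshold. Columnwise algorithms need panels about as wide as the replication factor $c$. Mixing columns lowers the required width to $c^{1/2+o(1)}$. Additional memory, local computation and randomization cannot lower that exponent.

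Three questions remain open. We do not know the optimal cost for $b>c^{3/4}$ with unrestricted mixing, or whether the factor $\sqrt{\log m}$ can really be saved at constant accuracy. We also do not know whether a comparable bound holds for arbitrary computations on finite-precision words.

## References

[1] E. Hutter and E. Solomonik, "Communication-avoiding CholeskyQR2 for rectangular matrices," IPDPS, 2019; arXiv:1710.08471.

[2] T. Fukaya, Y. Nakatsukasa, Y. Yanagisawa and Y. Yamamoto, "CholeskyQR2: a simple and communication-avoiding algorithm for computing a tall-skinny QR factorization on a large-scale parallel system," ScalA, 2014.

[3] R. Thakur, R. Rabenseifner and W. Gropp, "Optimization of collective communication operations in MPICH," *Int. J. High Perform. Comput. Appl.* 19, 2005.

[4] P. Uznański, "Rectangular matrix multiplication from polynomial products," arXiv:2610.10494, 2026.

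[5] A. Amanov, M. van den Berg and J. Zuiddam, "Multiplying matrices via polynomials: exposition and barriers," arXiv:2610.30054, 2026.

[6] OpenAI, "Complex matrix multiplication below 2.258 and rectangular bounds" and "An upper bound of 9/4 for the matrix multiplication exponent," preprints, github.com/openai/math, 2026.

[7] G. Ballard, J. Demmel, L. Grigori, M. Jacquelin and N. Knight, "A 3D parallel algorithm for QR decomposition," SPAA, 2018.

[8] N. Mijić, A. Kaushik and D. Davidović, "QR factorization of ill-conditioned tall-and-skinny matrices on distributed-memory systems," arXiv:2405.04237, 2024.

[9] E. Solomonik, G. Ballard, J. Demmel and T. Hoefler, "A communication-avoiding parallel algorithm for the symmetric eigenvalue problem," SPAA, 2017.

[10] W. F. McColl and A. Tiskin, "Memory-efficient matrix multiplication in the BSP model," *Algorithmica* 24, 1999.

[11] G. Ballard, J. Demmel, O. Holtz, B. Lipshitz and O. Schwartz, "Communication-optimal parallel algorithm for Strassen's matrix multiplication," SPAA, 2012.

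[12] D. Irony, S. Toledo and A. Tiskin, "Communication lower bounds for distributed-memory matrix multiplication," *J. Parallel Distrib. Comput.* 64, 2004.

[13] G. Ballard, J. Demmel, O. Holtz and O. Schwartz, "Minimizing communication in numerical linear algebra," *SIAM J. Matrix Anal. Appl.* 32, 2011.

[14] E. Solomonik, E. Carson, N. Knight and J. Demmel, "Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations," SPAA, 2014.

[15] J. Demmel, L. Grigori, M. Hoemmen and J. Langou, "Communication-optimal parallel and sequential QR and LU factorizations," *SIAM J. Sci. Comput.* 34, 2012; arXiv:0808.2664.

[16] C. Gupta, J. Suomela and H. Vahidi, "Rectangular matrix multiplication in the low-bandwidth model," arXiv:2606.04652, 2026.

[17] R. Clifford, A. Grønlund and K. G. Larsen, "New unconditional hardness results for dynamic and online problems," FOCS, 2015.

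[18] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM* 27, 1980.

[19] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," MFCS, 1977.

[20] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.* 133, 1968.

[21] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning* 18, 1995.

[22] A. T. James, "Normal multivariate analysis and the orthogonal group," *Ann. Math. Statist.* 25, 1954.

[23] P.-A. Absil, A. Edelman and P. Koev, "On the largest principal angle between random subspaces," *Linear Algebra Appl.* 414, 2006.

[24] O. Balabanov and L. Grigori, "Randomized Gram–Schmidt process with application to GMRES," *SIAM J. Sci. Comput.* 44, 2022.
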